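# Bypassing LLM Watermarks with Only the Watermarked Model: Exact Limits under a Known Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Color-aware substitution removes a green-list watermark using only the watermarked large language model (LLM) and a weak helper. We determine when such an attacker can succeed if it may rewrite with no edit budget. In our setting, the clean model is drawn from a prior that represents public knowledge. The detector knows this prior, the clean model and the quality criterion, and it need not be efficient. A task has hardness $h$ if no fixed text is good with probability above $e^{-h}$.

For every watermark and prior on finite spaces, we give an exact formula for the attacker's success probability on the worst task of hardness $h$. For models made of many i.i.d. finite blocks, the hardness per block reachable without exponentially strong evidence is exactly the Gács–Körner common information of the clean and watermarked blocks. For dependent weights whose prior satisfies a log-Sobolev inequality with constant $\sigma^2$, we analyze Gaussian weight noise of variance $\varepsilon^2$. At false positive rate $e^{-a}$, every white-box attacker writes a good, unflagged text with probability at most $\exp\big(-(\varepsilon\sqrt h-\sigma\sqrt a)_+^2/(\sigma^2+\varepsilon^2)\big)$, whatever the architecture. For a Gaussian prior in high dimension, this threshold and exponent are asymptotically optimal among watermarks that turn the weight vector by the same angle.

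## 1 Introduction

Watermarks let the provider of an LLM recognize text that came from its model. The scheme of Kirchenbauer et al. (2023) does this by raising the logits of secretly chosen "green" tokens. Wu and Chandrasekaran (2024) showed that the model itself gives the colors away. Their Self Color Testing-based Substitution (SCTS) attack asks the model to choose at random between two words and reads the colors from the answer. It then inserts enough red words to cancel the green ones that remain.

Their attacker has no strong unwatermarked LLM, since anyone with such a model could simply write with it. This restriction suggests a goal beyond robustness to a fixed number of edits. We study *whether a watermark can be detected in every text that the attacker could not have written without the model.* The random-walk attack of Zhang et al. (2024) does not settle this question. It needs an oracle for true quality, and the only strong judge available to our attacker is itself watermarked.

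We make two observations. First, SCTS works because a color test makes the watermark invertible: a known bias can be subtracted. Second, an attacker who cannot invert the watermark must rely on the model's knowledge and on the watermark together. Its text then fits the deployed model better than it fits a freshly watermarked copy of the same clean model. The difficulty is to turn this into a single test that no attacker can cancel. We show that the existence of such a test is a question of small-set expansion.

Our detector knows the clean model, the prior and the task (§2.3). In that setting, our main contributions are:

1. We give an expansion criterion for unremovability that applies to every watermark and prior. On finite spaces it gives the exact bypass probability (§3.1).
2. For models made of i.i.d. finite blocks, we find the exact threshold for long text. It explains what color testing achieves. It also shows that some watermarks withstand attackers who know the entire key (§3.2).
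3. Under a log-Sobolev prior, we prove that Gaussian weight noise survives every white-box attack on every sufficiently hard task. For strongly log-concave priors and Lipschitz quality scores, we give an explicit detector with the same bound (§4).
4. For a Gaussian prior in high dimension, we give matching attacks on every watermark with the same angular distortion. This determines, to first order, how many bits of outside help removal requires (§5).

## 2 Background and Related Work

### 2.1 Background: Text Watermarking

A green-list watermark hashes the last $c$ tokens to color the vocabulary and adds $\delta$ to each green logit. Its detector counts green tokens (Kirchenbauer et al., 2023). Pseudorandom codes give undetectable watermarks that tolerate a constant rate of substitutions (Christ and Gunn, 2024). Francati et al. (2025) study the limits on such rates. Huang et al. (2023) characterize optimal watermarks that are robust to a prescribed set of perturbations.

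A different family adds Gaussian noise to the weights (Christ et al., 2024; Block et al., 2025), an idea that goes back to spread-spectrum marks for media (Cox et al., 1997). We use the same embedding in §4. Our detectors and guarantees are new.

### 2.2 Guarantees against Unrestricted Attacks

**Approach 1. Limiting the attacker's knowledge.** The closest work is by Christ et al. (2024), from whom we take the idea of modeling the attacker's uncertainty about the weights. They assume an isotropic Gaussian posterior. Their guarantee for text covers attackers who alter the last-layer biases and then sample, under further entropy and independence assumptions. They leave larger classes of attackers open. Shekhar et al. (2026) bound the evidence retained by low-rank output watermarks when the model is modified.

**Approach 2. Showing that accuracy leaves traces.** Fingerprinting arguments show that accurate estimates correlate with the data behind them (Tardos, 2003; Bun et al., 2014; Dwork et al., 2015). Feldman et al. (2025) derive memorization bounds from strong data processing inequalities. Klartag and Ordentlich (2024) prove such an inequality for Gaussian noise under a log-Sobolev prior; see also Chen et al. (2022). In the notation of §4, these ideas give $I(Y;W\mid\theta)\ge(\varepsilon^2/\sigma^2)I(Y;\theta)$.

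**Limitations of current approaches.** The first approach restricts how the attacker produces text. The information inequality is an average for one fixed attacker, and it supplies no test. We need one test that succeeds with high probability against all attackers, for an arbitrary notion of quality.

**Borrowed tools.** Our criterion is a weighted form of the graph orientation condition of Hakimi (1965). The threshold function of §3.2 is classical in the study of image sizes and common randomness (Gács and Körner, 1973; Ahlswede et al., 1976; Ahlswede and Csiszár, 1998). We derive the form we need by the change-of-measure method of Tyagi and Watanabe (2020). Our hypercontractivity proof follows Gross (1975), and the resulting exponent has the same shape as the agreement distillation tradeoff of Guruswami and Radhakrishnan (2016).

### 2.3 Threat Model

We assume:

1. The clean model is $\theta\sim\pi$. The prior $\pi$ is already conditioned on everything public, including weaker models and prompts with known answers.
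2. A *watermark* is any randomized map from $\theta$ to a view $W$. The view describes the deployed system completely. It includes the key if the key is public.
3. The attacker receives $W$, has private coins and unlimited computation, and outputs a text $Y$ from a countable set.
4. An attacker with $\ell$ *bits of advice* also receives an $\ell$-bit string. The string may depend on its coins and on all of the provider's secrets.
5. The detector knows $\pi$, $\theta$, $W$, the key and the task, but not the attack. Its coins are drawn once and count among the provider's secrets.

Item 3 covers any number of color tests, prompts, substitutions and paraphrases. It also covers fine-tuning, distillation and the use of the watermarked model as a judge. Item 4 covers $\ell$ adaptive yes/no queries to the detector or to a true quality oracle.

All spaces are standard Borel and logarithms are natural. We write $P$ for the law of $(\theta,W)$ and $P_W$ for the law of $W$.

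## 3 The Building Blocks

**Definition 1 (Soundness).** A detector is *$\alpha$-sound* if, for every $\theta$ and every fixed text $y$, it flags $y$ with conditional probability at most $\alpha$ given $\theta$. We take $0<\alpha<1$ and write $a=\log(1/\alpha)$.

Soundness protects every writer who is independent of the watermark given $\theta$. This includes an expert who knows all that the clean model knows.

**Definition 2 (Task and hardness).** A *task* assigns to each text $y$ a measurable set $A_y$ of clean models. The text is *good* if $\theta\in A_y$. The task has *hardness* $h$ if $\pi(A_y)\le e^{-h}$ for all $y$. The attacker *wins* if its text is good and is not flagged.

Some hardness is necessary. If a fixed text is good with probability $p$, then outputting it wins with probability at least $p(1-\alpha)$.

For an example, let $M$ be any map from texts to meanings. Let $p_\theta$ be the law of the meaning of the clean model's answer to a given prompt, and let $\bar p=\mathbb E_\pi p_\theta$ be the public prediction of it. Call $y$ good if $p_\theta(M(y))>e^h\bar p(M(y))$. By Markov's inequality this task has hardness $h$. Every rewriting that preserves the meaning of a good text is also good.

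**Definition 3 (Bypass probability).** Let
$$\beta(h,\alpha)=\sup_{\text{task}}\ \inf_{\text{detector}}\ \sup_{\text{attacker}}\ \Pr(\text{win}),$$
over tasks of hardness $h$, $\alpha$-sound detectors and attackers without advice.

**Definition 4 (Certificate).** An *$(h,\alpha)$-certificate* is a bounded measurable function $\lambda\ge0$ of the view such that
$$P(A\times B)\le\alpha\,\pi(A)+\mathbb E[\lambda(W)\mathbf 1_B(W)]\tag{1}$$
for all measurable $B$ and all measurable $A$ with $\pi(A)\le e^{-h}$.

A certificate with small mean expresses small-set expansion. Outside a rare set of views, no small set of clean models is tightly linked to a set of views in both directions.

### 3.1 Theorem: The Bypass Probability

**Theorem 1.** *Consider any prior and any watermark.*

1. *Let $\lambda$ be an $(h,\alpha)$-certificate. For every task of hardness $h$, there is one $\alpha$-sound detector against which, for every $\ell$, every attacker with $\ell$ bits of advice wins with probability at most $2^\ell\,\mathbb E\lambda(W)$.*
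2. *If $\theta$ and $W$ take finitely many values, then*
$$\beta(h,\alpha)=\min\{\mathbb E\lambda(W):\lambda\text{ is an }(h,\alpha)\text{-certificate}\}.$$
*Moreover, on some task of hardness $h$, one attacker wins with at least this probability against every $\alpha$-sound detector.*

The proof is in Appendix A. Condition (1) involves only the joint law of the clean and watermarked models.

### 3.2 What Color Testing Achieves for Long Text

In this subsection the model consists of $n$ blocks, and the pairs $(\theta_i,W_i)$ are i.i.d. on finite sets. A block stands for one independent piece of the model's knowledge. The attacker and the task may combine blocks arbitrarily.

Join a clean value to a view if the pair has positive probability in one block. The *common part* $C$ is the connected component of this bipartite graph that contains $(\theta_1,W_1)$. Its entropy $H(C)$ is the Gács–Körner common information. Define
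$$a^*(h_0)=\min\{I(U;W_1\mid\theta_1):\ I(U;\theta_1)\ge h_0\}.$$
Here $U$ ranges over finite-valued randomized functions of $W_1$, and $\min\emptyset=\infty$.

**Theorem 2.** *For i.i.d. finite blocks, fix $h_0,a_0>0$ and let $\beta_n=\beta(nh_0,e^{-na_0})$.*

1. *If $a_0<a^*(h_0)$, then $\beta_n\to0$ exponentially in $n$.*
2. *If $a_0>a^*(h_0)$ and $h_0<I(\theta_1;W_1)$, then $\beta_n\to1$. An attacker that treats each block separately suffices.*
3. *We have $a^*(h_0)=0$ if and only if $h_0\le H(C)$.*

The proof is in Appendix B. In particular, if the graph is connected, the watermark survives on every task of linear hardness. One such task, by Hoeffding's inequality, is to beat the best blind average of a bounded per-block score by a constant.

To apply the theorem to green lists, let a block be a pair of words in one hash context. Let $X$ be their clean logit gap in a natural prompt, and let $X'$ be their gap in the color-testing prompt. Measure both in units of $\delta$, and take them independent and uniform on finite integer intervals. Thus $\theta_1=(X,X')$. The color difference $G$ is independent of $\theta_1$ and takes each value in $\{-1,0,1\}$ with positive probability.

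**Candidate Watermark 1: shared colors.** The usual green list gives $W_1=(X+G,X'+G)$. The view determines $X-X'$, and neighboring values on a diagonal share a view. Hence $C=X-X'$. If the test prompt has a known gap, then $C$ determines $\theta_1$. The attacker recovers the clean model, and what it writes with that model is flagged with probability at most $\alpha$. This is the idealized setting of SCTS.

**Candidate Watermark 2: separate colors.** Suppose the two prompts have independent colors, so that $W_1=(X+G,X'+G')$. The graph is connected and $H(C)=0$.

**Candidate Watermark 3: overwriting.** With a small fixed probability, mark the block publicly and replace it by a default value. Otherwise leave it unchanged. Every clean value is adjacent to the marked view, so $H(C)=0$. This holds although the attacker knows exactly which blocks are marked.

> **Conclusion.** For i.i.d. finite blocks, what limits the attacker is the part of the clean model that the view determines exactly. Color tests defeat green lists by enlarging that part.

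Independence is a real restriction, because an instruction-following model can reveal the same knowledge through many prompts. The next section allows this by placing the watermark in the weights.

## 4 Our Approach: Perturbing What the Attacker Does Not Know

Let $\theta\in\mathbb R^d$ be the private weights of an arbitrary network.

**Assumption 1.** The prior satisfies the log-Sobolev inequality with constant $\sigma^2$. That is, for every bounded, locally Lipschitz $F$,
$$\operatorname{Ent}_\pi(F^2)\le2\sigma^2\,\mathbb E_\pi\|\nabla F\|^2,$$
where $\operatorname{Ent}(G)=\mathbb E[G\log G]-\mathbb EG\log\mathbb EG$.

Call a density $e^{-V}$ *strongly log-concave with parameter $v$* if $V-\|\cdot\|^2/(2v)$ is convex, with $+\infty$ allowed as a value. We use the following standard result (Bobkov and Ledoux, 2000; Bakry et al., 2014).

**Fact 1.** *Such a law satisfies the log-Sobolev inequality with constant $v$. For every $L$-Lipschitz $F$ and $x\ge0$, it satisfies $\operatorname{Var}F\le vL^2$ and $\Pr(F-\mathbb EF\ge x)\le e^{-x^2/(2vL^2)}$.*

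**Step 1. Embedding.** Draw a secret $K\sim N(0,I_d)$ once, and deploy the weights $W=\theta+\varepsilon K$. This step uses neither the prior nor the task. Define
$$r=\frac{\sigma^2}{\sigma^2+\varepsilon^2},\qquad \mathcal E(h,a)=\frac{(\varepsilon\sqrt h-\sigma\sqrt a)_+^2}{\sigma^2+\varepsilon^2}=\Big(\sqrt{(1-r)h}-\sqrt{ra}\Big)_+^2 .$$

**Theorem 3.** *Suppose Assumption 1 holds and $W=\theta+\varepsilon K$. For every task of hardness $h$, there is an $e^{-a}$-sound detector against which every attacker with $\ell$ bits of advice wins with probability at most $2^\ell e^{-\mathcal E(h,a)}$.*

The proof is in Appendix C. The bound is independent of the dimension. It requires no smoothness of the network or of the task.

Suppose that texts of length $T$ have hardness $h=h_0T$. The critical length is then $T_c=\sigma^2a/(\varepsilon^2h_0)$. Beyond it, the attacker's success probability decays exponentially in $T$, at any edit budget.

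**Step 2. Detection.** The detector of Theorem 3 comes from a minimax argument. For a quality score $Q(\theta,y)$ that is $L$-Lipschitz in $\theta$, there is an explicit one. It runs the proximal sampler of Lee et al. (2021) from the deployed model and from a decoy.

> **Algorithm 1: Re-watermarking test**
>
> **Input:** text $y$, clean weights $\theta$, deployed weights $W$.
>
> 1. From a starting point $W_0$, define a chain by $\theta_j\sim\pi(\cdot\mid W=W_{j-1})$ and $W_j=\theta_j+\varepsilon K_j$, with fresh Gaussian vectors $K_j$.
> 2. Let $m_j=\mathbb E\,Q(\theta_j,y)$ when $W_0=W$.
> 3. Let $m_j'=\mathbb E\,Q(\theta_j,y)$ when $W_0=\theta+\varepsilon K'$, averaging also over a fresh key $K'$.
> 4. Set $Z=\sum_{j\ge1}(m_j-m_j')$ and $s=L\sigma^2/\varepsilon$. Flag $y$ if $Z>s\sqrt{2a}$.

**Theorem 4.** *Let $\pi$ be strongly log-concave with parameter $\sigma^2$, and let each $Q(\cdot,y)$ be $L$-Lipschitz. For $g>0$, call $y$ good if $Q(\theta,y)\ge\mathbb E_\pi Q(\cdot,y)+g$. This task has hardness $h=g^2/(2L^2\sigma^2)$, and Algorithm 1 meets the guarantee of Theorem 3.*

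*The statistic $Z$ can be estimated within $\eta s$, with failure probability $\zeta$, from evaluations of $Q$ and samples of the posteriors $\pi(\cdot\mid W=w)$. Their number is polynomial in $\sigma/\varepsilon+\varepsilon/\sigma$, $1/\eta$, $\log(1/\zeta)$ and $\log(2+d+\|K\|)$.*

The proof is in Appendix D.

### 4.1 Analysis

**Why cancellation fails.** Suppose $\pi=N(m,\Sigma)$ and $Q(\theta,y)=\langle\theta,\chi(y)\rangle$ for a feature map $\chi$. Appendix D shows that
$$Z=\langle\Sigma\chi(y),K\rangle/\varepsilon .$$
The analogue of a green count would be $\langle\chi(y),K\rangle$. An attacker can read $K$ in the directions where it knows $\theta$, and push that count down as SCTS does. Algorithm 1 weights each direction by the attacker's uncertainty, so those directions carry almost no weight.

**Softmax heads satisfy the assumption.** Let the next-token law be $\operatorname{softmax}(\theta\phi)$. Here $\theta$ is the output matrix and $\phi$ is any public function of the context with $\|\phi\|\le1$. Start from a Gaussian prior with covariance $\sigma^2I$, and condition on any finite collection of the following:

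- samples from the clean model;
- linear measurements of $\theta$ with Gaussian noise, such as a degraded copy of the model;
- known answers of the form "these two logits differ by at most $0.01$" or "this token has probability at least $0.99$", provided that they have positive joint probability.

Each item multiplies the density by a log-concave function. By Fact 1, Assumption 1 holds with the same $\sigma^2$. Theorem 3 therefore allows any number of color-testing prompts whose clean behavior is known in this sense.

**Distortion.** For a softmax head, the watermark adds $g_v=\varepsilon\langle K_v,\phi\rangle$ to the logit of token $v$. It is thus a logit perturbation whose colors depend on the hidden state. The divergence from the clean next-token law $p$ to the watermarked one is $\log\sum_vp_ve^{g_v}-\sum_vp_vg_v$. By Jensen's inequality, its mean over $K$ is at most $\varepsilon^2/2$ in each fixed context.

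**Honest text is detected.** Let $\theta\sim N(0,\sigma^2I_T)$, and let the model choose $y_i\in\{\pm1\}$ with probability proportional to $e^{\theta_iy_i}$. The task $\langle\theta,y\rangle\ge g_0T$ has hardness $g_0^2T/(2\sigma^2)$. Suppose $0<g_0<\mathbb E[\theta_1\tanh W_1]$; the right side equals $r\,\mathbb E[W_1\tanh W_1]>0$. Then the watermarked model's own output is good with probability tending to one. By Theorem 3, at fixed $\alpha$ it is also flagged with probability tending to one.

**Preserving the prior exactly.** The provider may instead keep $W$ private and deploy $\theta'\sim\pi(\cdot\mid W)$. Then $\theta'$ has law $\pi$, so someone with only public knowledge cannot distinguish it from a clean model. It satisfies every known-answer constraint, and $\mathbb E\|\theta'-\theta\|^2=2\,\mathbb E\|\theta-\mathbb E[\theta\mid W]\|^2\le2\varepsilon^2d$. Theorems 3 and 4 still apply, because an attacker holding $W$ could draw $\theta'$ itself.

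## 5 Can Another Watermark Do Better?

Let $\theta\sim N(0,\sigma^2I_T)$ and let the texts be $y\in\{\pm1\}^T$. Write $\bar\Phi$ for the upper tail of the standard normal law. Call $y$ good if $\langle\theta,y\rangle\ge\sigma t\sqrt T$, where $\bar\Phi(t)=e^{-h}$. This task has hardness $h$. Under the embedding of §4, the cosine of the angle between $\theta$ and $W$ tends to $\sqrt r$.

**Theorem 5.** *In this setting, consider any watermarks with $W\in\mathbb R^T$ for which $\cos\angle(\theta,W)\ge\sqrt r-o(1)$ with probability tending to one as $T\to\infty$. Fix $h_0,a_0,\eta>0$, and put $h=kh_0$ and $a=ka_0$. Let $T\to\infty$ and then $k\to\infty$. The following hold against every $e^{-a}$-sound detector.*

1. *If $\varepsilon^2h_0<\sigma^2a_0$, an attacker without advice wins with probability tending to one.*
2. *If $\varepsilon^2h_0>\sigma^2a_0$, an attacker without advice wins with probability at least $e^{-(1+o(1))\mathcal E(h,a)}$. With $\lceil(1+\eta)\mathcal E(h,a)/\log2\rceil$ bits of advice, an attacker wins with probability tending to one.*

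The proof is in Appendix E.

> **Conclusion.** In this limit, Gaussian noise attains the best threshold, $h=(\sigma^2/\varepsilon^2)\log(1/\alpha)$, and the best exponent at its angular distortion. Above the threshold, removing it takes $(1+o(1))\mathcal E(h,a)/\log 2$ bits of advice.

## 6 Discussion and Open Questions

### 6.1 Limitations

The detector needs the clean model, the task and the prior. A wrong prior does not affect soundness, but it can weaken detection. If the true prior is at most $\kappa$ times the assumed one, our upper bounds grow by at most the factor $\kappa$.

Hardness measures missing knowledge, not missing computation. A text that an unbounded attacker can find and verify alone, such as a formal proof, is not protected. Assumption 1 cannot simply be dropped: if $\pi$ is supported on widely separated points, the attacker rounds $W$ to $\theta$. We report no experiments, and we have not measured $h$ or $\sigma$ for a deployed model.

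### 6.2 Open Questions

**Can detection be efficient for every task?** Algorithm 1 needs a Lipschitz score and posterior samples. We do not know an efficient detector that uses only a membership test for $A_y$.

**Are quality queries as useful as advice?** The advice in Theorem 5 identifies a winning candidate. An attacker restricted to a quality oracle may need many more bits.

### 6.3 Harms

Our attacks concern idealized models. The main risk is overconfidence in detection. A provider that underestimates public knowledge will overstate its guarantee, and an unflagged text is no proof of human authorship.

## 7 Conclusions

For a detector that knows the clean model, the prior and the task, small-set expansion governs whether a watermark survives unrestricted rewriting. Ideal color tests defeat green lists by making the clean model recoverable. Under a log-Sobolev prior, Gaussian weight noise is detected with high probability whenever the attacker solves a sufficiently hard task.

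# Appendix

## A Proof of Theorem 1

### A.1 From a certificate to a detector

Fix a text $y$ and put $A=A_y$. Define
$$\mathcal D=\{D\in L^2(P):0\le D\le1,\ \mathbb E[D\mid\theta]\le\alpha\},\qquad\mathcal F=\{f\in L^2(P_W):0\le f\le1\},$$
$$\Gamma(D,f)=\mathbb E\big[f(W)\big(\mathbf 1_A(\theta)(1-D(\theta,W))-\lambda(W)\big)\big].$$

We first show that for each $f\in\mathcal F$, some $D\in\mathcal D$ has $\Gamma(D,f)\le0$. Let $W'$ be an independent watermarking of the same $\theta$, and let $\xi$ be independent and uniform on $[0,1]$. The randomized $p$-value
$$\nu=\Pr(f(W')>f(W)\mid\theta,W)+\xi\Pr(f(W')=f(W)\mid\theta,W)$$
is uniform on $[0,1]$ given $\theta$. Hence $D=\Pr(\nu\le\alpha\mid\theta,W)$ lies in $\mathcal D$.

For $t\in[0,1]$, let $B_t=\{f>t\}$ and $c_t(\theta)=\Pr(W\in B_t\mid\theta)$. The event $W\in B_t$ implies $\nu\le c_t(\theta)$. Both events have conditional probability $c_t(\theta)$, so they agree almost surely. Therefore
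$$\mathbb E[\mathbf 1_{B_t}(W)(1-D)\mid\theta]=(c_t(\theta)-\alpha)_+ .$$
Apply (1) to $A^t=A\cap\{c_t>\alpha\}$ and $B_t$. This gives
$$\mathbb E[\mathbf 1_A\mathbf 1_{B_t}(1-D)]=P(A^t\times B_t)-\alpha\pi(A^t)\le\mathbb E[\lambda\mathbf 1_{B_t}].$$
Since $f=\int_0^1\mathbf 1_{B_t}\,dt$, integration gives $\Gamma(D,f)\le0$.

The sets $\mathcal D$ and $\mathcal F$ are convex and weakly compact. The function $\Gamma$ is affine and weakly continuous in each argument. By Sion's minimax theorem, one $D_y\in\mathcal D$ has $\Gamma(D_y,f)\le0$ for all $f$. Equivalently,
$$\mathbb E[\mathbf 1_{A_y}(\theta)(1-D_y)\mid W]\le\lambda(W)\quad\text{almost surely}.\tag{2}$$

Choose a $[0,1]$-valued version of $D_y$. Set it to zero on the null set of $\theta$ where its conditional mean exceeds $\alpha$. The detector draws a secret uniform $\xi_0$ and flags $y$ if $\xi_0<D_y(\theta,W)$. It is $\alpha$-sound. There are countably many texts, so (2) holds almost surely for all of them at once.

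Without advice, $Y$ is independent of $(\theta,\xi_0)$ given $W$. By (2), the attacker wins with probability at most $\mathbb E\lambda(W)$. With advice, fixing the advice string gives $2^\ell$ attackers without advice. The actual output is the output of one of them, so a union bound proves part 1.

### A.2 The matching attack

Let the spaces be finite, and discard views of probability zero. For a set $B$ of views, define
$$\psi(B)=\max\{P(A\times B)-\alpha\pi(A):\pi(A)\le e^{-h}\},$$
and let $A_B$ attain the maximum.

In the variables $u_w=P_W(w)\lambda(w)\ge0$, the best certificate minimizes $\sum_wu_w$ subject to $\sum_{w\in B}u_w\ge\psi(B)$ for all nonempty $B$. By linear programming duality, its value equals $\sum_Bx_B\psi(B)$ for some $x_B\ge0$ with $\sum_{B\ni w}x_B\le1$ for every $w$.

Take one text for each nonempty $B$, with good set $A_B$, and one further text that is never good. This task has hardness $h$. On view $w$, the attacker outputs the text $B$ with probability $x_B\mathbf 1_B(w)$. With the remaining probability it outputs the further text.

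For any sound detector, the probability that $\theta\in A_B$ and the fixed text $B$ is flagged is at most $\alpha\pi(A_B)$. The attacker therefore wins with probability at least
$$\sum_Bx_B\big(P(A_B\times B)-\alpha\pi(A_B)\big)=\sum_Bx_B\psi(B).$$
Together with part 1, this proves part 2. ∎

## B Proof of Theorem 2

In this appendix, $P$, $\pi$ and $P_W$ refer to one block.

### B.1 A compact set

For a law $q$ on the support of $P$, define
$$x_1=\mathrm{KL}(q_\theta\|\pi),\qquad x_2=\mathrm{KL}(q\|P)-\mathrm{KL}(q_\theta\|\pi),\qquad x_3=\mathrm{KL}(q\|P)-\mathrm{KL}(q_W\|P_W),$$
and let $x_4=q_W$. Thus $x_2$ is the conditional divergence of $W$ given $\theta$, and $x_3$ is that of $\theta$ given $W$. Let $\mathcal C$ be the convex hull of all the points $x(q)$. It is compact, because $x(q)$ is continuous on a simplex.

A point of $\mathcal C$ comes from a finite mixture of laws $q$; call the mixture index $U$. The conditions $x_3=0$ and $x_4=P_W$ say exactly that $(\theta_1,W_1)\sim P$ and that $U$ is a randomized function of $W_1$. In that case $x_1=I(U;\theta_1)$ and $x_2=I(U;W_1\mid\theta_1)$. So the minimum defining $a^*$ is attained whenever it is finite.

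### B.2 Part 1

Suppose $a_0<a^*(h_0)$. By compactness, there is $b>0$ such that no point of $\mathcal C$ satisfies
$$x_1\ge h_0,\qquad x_2\le a_0,\qquad x_3\le b,\qquad\|x_4-P_W\|_1\le b.\tag{3}$$
Let $\mathcal T$ be the set of $w^n$ whose empirical law is within $b$ of $P_W$ in $\ell_1$. We claim that $\lambda=e^{-nb}+\mathbf 1_{\mathcal T^c}$ is a certificate. Its mean is exponentially small, so Theorem 1 then gives part 1.

The term $\mathbf 1_{\mathcal T^c}$ pays for the part of $B$ outside $\mathcal T$. It therefore suffices to check (1) for $B\subseteq\mathcal T$. If it fails for $A$ and $B$, then
$$P^n(A\times B)>\max\{e^{-na_0}\pi^n(A),\ e^{-nb}P_W^n(B)\}.$$
Let $Q=P^n(\cdot\mid A\times B)$, so that $\mathrm{KL}(Q\|P^n)=-\log P^n(A\times B)$. Its marginals are supported on $A$ and $B$. Their divergences are therefore at least $-\log\pi^n(A)$ and $-\log P_W^n(B)$. This yields
$$\mathrm{KL}(Q_\theta\|\pi^n)\ge nh_0,\tag{4}$$
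$$\mathrm{KL}(Q\|P^n)-\mathrm{KL}(Q_\theta\|\pi^n)\le na_0,\tag{5}$$
$$\mathrm{KL}(Q\|P^n)-\mathrm{KL}(Q_W\|P_W^n)\le nb.\tag{6}$$

Choose $i$ uniformly from $\{1,\dots,n\}$ and draw $\theta_{<i}$ from $Q$. Let $q$ be the law of $(\theta_i,W_i)$ under $Q$ given $\theta_{<i}$. Let $\bar x\in\mathcal C$ be the average of $x(q)$.

- By the chain rule, the left side of (4) equals $n\bar x_1$.
- The left side of (5) is the sum over $i$ of the expected divergence of $Q(W_i\mid W_{<i},\theta^n)$ from $P(\cdot\mid\theta_i)$. By convexity, conditioning only on $\theta_{\le i}$ does not increase a term. So the sum is at least $n\bar x_2$.
- The left side of (6) is the sum over $i$ of the expected divergence of $Q(\theta_i\mid\theta_{<i},W^n)$ from $P(\cdot\mid W_i)$. Conditioning only on $(\theta_{<i},W_i)$ shows that it is at least $n\bar x_3$.
- The vector $\bar x_4$ is the mean empirical law of $W^n$ under $Q$. It is within $b$ of $P_W$, because $B\subseteq\mathcal T$.

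Thus $\bar x$ satisfies (3), a contradiction.

### B.3 Part 2

Start from a minimizer $U$. With a small independent probability, replace it by $W_1$, and record which case occurred. Since $h_0<I(\theta_1;W_1)$, the new variable satisfies $I(U;\theta_1)>h_0$ and $I(U;W_1\mid\theta_1)<a_1<a_0$ for some $a_1$.

The attacker applies this map to each block and outputs $Y=U^n$. Write $p(y\mid W^n)$, $p(y\mid\theta^n)$ and $p(y)$ for the resulting laws. Call $y$ good if $p(y\mid\theta^n)>e^{nh_0}p(y)$. Markov's inequality gives hardness $nh_0$.

By the law of large numbers, with probability tending to one, $Y$ is good and $p(Y\mid W^n)\le e^{na_1}p(Y\mid\theta^n)$. The probability that this inequality holds and $Y$ is flagged is at most
$$e^{na_1}\,\mathbb E\sum_yp(y\mid\theta^n)\mathbf 1\{y\text{ is flagged}\}\le e^{n(a_1-a_0)}\to0 .$$

### B.4 Part 3

The variable $C$ is a function of $W_1$ and also of $\theta_1$. Taking $U=C$ gives $a^*(h_0)=0$ for $h_0\le H(C)$.

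Conversely, suppose a minimizer has $I(U;W_1\mid\theta_1)=0$. On each edge $(t,w)$ of the graph, the law of $U$ given $W_1=w$ then equals its law given $\theta_1=t$. This law is constant on components, so $U$ is a randomized function of $C$. Hence $h_0\le I(U;\theta_1)\le H(C)$. ∎

## C Proof of Theorem 3

**Lemma 1.** *Under Assumption 1, let $u>0$, $p=1+ru$ and $q=1+u$. For every bounded measurable $g\ge0$,*
$$\big\|\mathbb E[g(\theta)\mid W]\big\|_q\le\|g\|_{L^p(\pi)}.$$

*Proof.* By adding a constant and letting it tend to zero, we may assume that $g$ is bounded away from zero. Let $\gamma_t$ be the density of $N(0,tI)$. Put
$$\varrho_t=\pi*\gamma_t,\qquad v_t=(g\pi)*\gamma_t,\qquad f_t=v_t/\varrho_t .$$
Then $f_t$ is smooth, has the same bounds as $g$, and satisfies $f_{\varepsilon^2}(W)=\mathbb E[g(\theta)\mid W]$.

Both $\varrho_t$ and $v_t$ solve $\partial_t=\frac12\Delta$. For a fixed exponent $\kappa>1$, direct differentiation gives
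$$(\partial_t-\tfrac12\Delta)(\varrho f^\kappa)=-\tfrac12\kappa(\kappa-1)\varrho f^{\kappa-2}\|\nabla f\|^2.\tag{7}$$

Let $t$ range over a compact interval $[t_0,t_1]\subset(0,\infty)$. The first two spatial derivatives of $\varrho_t$ and $v_t$ are bounded by a constant times the integrable function $\pi*\big((1+\|x\|^2)\gamma_{t_1}\big)$. By Cauchy–Schwarz, so are $\|\nabla\varrho_t\|^2/\varrho_t$ and $\|\nabla v_t\|^2/\varrho_t$. Since $\nabla f=(\nabla v-f\nabla\varrho)/\varrho$, every term of (7) has such a bound. We may therefore differentiate under the integral, and the Laplacian integrates to zero.

Now let $\kappa(t)=1+(p-1)(\sigma^2+t)/\sigma^2$. Define
$$N(t)=\int\varrho_tf_t^{\kappa(t)},\qquad J(t)=\int\varrho_tf_t^{\kappa(t)-2}\|\nabla f_t\|^2 .$$
From (7),
$$\frac d{dt}\frac{\log N}{\kappa}=\frac1N\Big(\frac{\kappa'}{\kappa^2}\operatorname{Ent}_{\varrho_t}(f_t^\kappa)-\frac{\kappa-1}2J\Big).$$

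The log-Sobolev constant of a sum of independent vectors is at most the sum of their constants (Chafaï, 2004). So $\varrho_t$ satisfies the inequality with constant $\sigma^2+t$. Applying it to $f_t^{\kappa/2}$ gives $\operatorname{Ent}(f_t^\kappa)\le\frac12(\sigma^2+t)\kappa^2J$. Since $\kappa'(t)(\sigma^2+t)=\kappa(t)-1$, the derivative above is at most zero.

Finally, $\kappa(\varepsilon^2)=q$. For $0<t<\varepsilon^2$, monotonicity and conditional Jensen give
$$\|f_{\varepsilon^2}\|_{L^q(\varrho_{\varepsilon^2})}\le\|f_t\|_{L^{\kappa(t)}(\varrho_t)}\le\|g\|_{L^{\kappa(t)}(\pi)}.$$
Let $t\to0$. ∎

*Proof of Theorem 3.* Put $x=\sqrt{(1-r)h}$ and $z=\sqrt{ra}$. If $x\le z$, there is nothing to prove. Otherwise, choose $u$ with $ru=z/(x-z)$, and take $p,q$ as in Lemma 1. Define $b$ by
$$h\Big(\frac1p-\frac1q\Big)=\frac aq+b\Big(1-\frac1q\Big).$$
Solving for $b$ gives
$$b=\frac{(1-r)h}{1+ru}-\frac au=x(x-z)-z(x-z)=\mathcal E(h,a).$$

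Let $\pi(A)\le e^{-h}$. Hölder's inequality and Lemma 1 give
$$\begin{aligned}P(A\times B)&\le\pi(A)^{1/p}P_W(B)^{1-1/q}\\&\le e^{-h(1/p-1/q)}\pi(A)^{1/q}P_W(B)^{1-1/q}\\&=\big(e^{-a}\pi(A)\big)^{1/q}\big(e^{-b}P_W(B)\big)^{1-1/q}\\&\le e^{-a}\pi(A)+e^{-b}P_W(B).\end{aligned}$$
So the constant $e^{-\mathcal E(h,a)}$ is a certificate, and Theorem 1 applies. ∎

## D Proof of Theorem 4

The hardness claim is Fact 1. Fix $y$ and let $F=Q(\cdot,y)-\mathbb E_\pi Q(\cdot,y)$. Define the operators
$$(RG)(w)=\mathbb E[G(\theta)\mid W=w],\qquad(SG)(\theta)=\mathbb E\,G(\theta+\varepsilon K').$$

**Contraction.** Each posterior $\pi(\cdot\mid W=w)$ is strongly log-concave with parameter $(\sigma^{-2}+\varepsilon^{-2})^{-1}=r\varepsilon^2$. For a unit vector $e$, differentiating the posterior density gives
$$\partial_eRG(w)=\varepsilon^{-2}\operatorname{Cov}\big(G(\theta),\langle e,\theta\rangle\mid W=w\big).$$
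By Cauchy–Schwarz and Fact 1, $\operatorname{Lip}(RG)\le r\operatorname{Lip}(G)$. Also $\operatorname{Lip}(SG)\le\operatorname{Lip}(G)$.

The function $U_j=(RS)^{j-1}RF$ is therefore $r^jL$-Lipschitz, and it has mean zero under $P_W$. Hence $|U_j(w)|\le r^jL\,\mathbb E\|w-W\|$. The series $U=\sum_{j\ge1}U_j$ converges, and dominated convergence gives
$$\operatorname{Lip}(U)\le\frac{Lr}{1-r}=\frac{L\sigma^2}{\varepsilon^2},\qquad U-RSU=RF,\qquad Z=U(W)-SU(\theta).$$

**Soundness.** For fixed $\theta$, the statistic $Z$ is a centered $s$-Lipschitz function of $K$. By Fact 1, $\Pr(Z>s\sqrt{2a}\mid\theta)\le e^{-a}$.

**Detection.** Condition on $W=w$. Then
$$F(\theta)-Z=F(\theta)+SU(\theta)-U(w)$$
has mean $RF(w)+RSU(w)-U(w)=0$. As a function of $\theta$, it is $L/(1-r)$-Lipschitz. Note that $r\varepsilon^2L^2/(1-r)^2=s^2/r$.

If $y$ is good and unflagged, then $F(\theta)-Z\ge g-s\sqrt{2a}$. By Fact 1, this has conditional probability at most
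$$\exp\Big(-\frac{r(g-s\sqrt{2a})_+^2}{2s^2}\Big)=e^{-\mathcal E(h,a)}.$$
This is (2) with $\lambda=e^{-\mathcal E(h,a)}$, for every $w$ and $y$. The last paragraph of Appendix A.1 now gives the guarantee.

**Estimation.** The $j$th term of $Z$ has absolute value at most $r^jL\varepsilon(\|K\|+\sqrt d)$. The terms after the $J$th thus contribute at most $sr^J(\|K\|+\sqrt d)$. For $0<\eta\le1$, this is at most $\eta s/2$ for some
$$J=O\Big((1+\sigma^2/\varepsilon^2)\log\frac{2+d+\|K\|}{\eta}\Big).$$

For either starting rule, reveal the steps of the chain one at a time. Fact 1 and the contraction bound control the variance of each martingale increment, giving
$$\operatorname{Var}Q(\theta_j,y)\le\sum_{i\ge0}(r\varepsilon^2+r^2\varepsilon^2)L^2r^{2i}=L^2\sigma^2.$$
One run from each starting rule estimates the truncated sum without bias. Its standard deviation is at most $2JL\sigma=2J(\varepsilon/\sigma)s$. A median of means over $O\big((1+J^2\varepsilon^2/(\sigma^2\eta^2))\log(2/\zeta)\big)$ such pairs has error at most $\eta s/2$ with probability at least $1-\zeta$. ∎

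**The Gaussian case.** If $\pi=N(m,\Sigma)$ and $F=\langle\theta-m,\chi\rangle$, put $M=\Sigma(\Sigma+\varepsilon^2I)^{-1}$. Then $U_j(w)=\langle M^j\chi,w-m\rangle$ and $\sum_{j\ge1}M^j=\Sigma/\varepsilon^2$. Hence $Z=\langle\Sigma\chi,K\rangle/\varepsilon$.

## E Proof of Theorem 5

Put $\rho=\sqrt r$. We write $o_T(1)$ for terms that vanish as $T\to\infty$ with $k$ fixed.

**Removing large coordinates.** Let $\widetilde W$ be $W$ with every coordinate of magnitude above $T^{-1/4}\|W\|$ set to zero. At most $\sqrt T$ coordinates change. With probability tending to one, $\|\theta\|=(1+o_T(1))\sigma\sqrt T$ and $\|\theta\|_\infty\le\sigma\log T$. The restriction of $\theta$ to any $\sqrt T$ coordinates then has norm $o_T(1)\|\theta\|$. With the cosine hypothesis, this gives
$$\langle\theta,\widetilde W\rangle\ge(\rho-o_T(1))\|\theta\|\|W\|.$$
It follows that $(\rho-o_T(1))\|W\|\le\|\widetilde W\|\le\|W\|$. The unit vector $\omega=\widetilde W/\|\widetilde W\|$ therefore has $\|\omega\|_\infty=o_T(1)$, and its cosine with $\theta$ is at least $\rho-o_T(1)$.

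**The attack.** For a threshold $\tau$, the attacker outputs a uniformly random $y\in\{\pm1\}^T$ subject to $\langle\omega,y\rangle\ge\tau$. If this is undefined, it outputs any text.

For unrestricted uniform $y$, the Lindeberg central limit theorem applies to the pair $\big(\langle\theta,y\rangle/(\sigma\sqrt T),\langle\omega,y\rangle\big)$. It applies along every subsequence on which the cosine converges. Gaussian upper-quadrant probabilities increase with the correlation, by Slepian's inequality.

Let $J=\Pr(G_1\ge t,G_2\ge\tau)$, where $G_1,G_2$ are standard normals with correlation $\rho$. With probability tending to one, the attacker's set contains a fraction $\bar\Phi(\tau)+o_T(1)$ of all texts. Its good members form a fraction at least $J-o_T(1)$ of all texts.

By soundness, the expected fraction of all texts that are both good and flagged is at most $e^{-a-h}$. By Markov's inequality, this fraction is at most $ke^{-a-h}$ with probability at least $1-1/k$. So, with probability at least $1-1/k-o_T(1)$ over $\theta$ and the provider's randomness, the attacker wins with conditional probability at least
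$$\frac{J-ke^{-a-h}}{\bar\Phi(\tau)}-o_T(1).\tag{8}$$
Below we use $-\log\bar\Phi(x)=(1+o(1))x^2/2$ as $x\to\infty$. In particular, $t^2=2h+o(k)$.

**Part 1.** Take $\tau=(t+k^{1/4}\sqrt{1-r})/\rho$. Write $G_1=\rho G_2+\sqrt{1-r}\,G_3$, with $G_3$ standard normal and independent of $G_2$. Then $J\ge\bar\Phi(\tau)(1-\bar\Phi(k^{1/4}))$. Also $-\log\bar\Phi(\tau)=h/r+o(k)$. The hypothesis is equivalent to $h_0/r<h_0+a_0$. Hence (8) tends to one.

**Part 2.** Choose $z$ with $\bar\Phi(z)=2ke^{-a}$, so that $z^2=2a+o(k)$. Take $\tau=\rho t+\sqrt{1-r}\,z$. Write $G_2=\rho G_1+\sqrt{1-r}\,G_3$, with $G_3$ independent of $G_1$. Then $J\ge\bar\Phi(t)\bar\Phi(z)=2ke^{-a-h}$.

Since $\bar\Phi(\tau)\le\frac12e^{-\tau^2/2}$, expression (8) is at least $e^{-a-h+\tau^2/2}$ for large $T$. The negative of this exponent is
$$a+h-\Big(\sqrt{rh}+\sqrt{(1-r)a}\Big)^2+o(k)=\Big(\sqrt{(1-r)h}-\sqrt{ra}\Big)^2+o(k)=\mathcal E(h,a)+o(k).$$
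Here $\mathcal E(h,a)=k\,\mathcal E(h_0,a_0)$ grows linearly in $k$. This proves the claim without advice.

With $\ell$ bits of advice, the attacker draws $2^\ell$ independent candidates in the same way. The advice names a winning candidate if there is one. Whenever (8) holds, the conditional probability that none wins is at most $\exp(-2^\ell e^{-\mathcal E(h,a)-o(k)})$. This tends to zero for the stated $\ell$. ∎
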